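# Exact singularities of the large deviation function of truncated linear statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda_1>\dots>\lambda_N$ be the eigenvalues of an invariant ensemble with potential $V$, and let $L_K=\sum_{n\le K}f(\lambda_n)$, with $K/N\to\kappa\in(0,1)$. Coulomb gas computations predict infinite order phase transitions in the large deviation function of $s=L_K/N$. We prove their existence and determine the singular part exactly, for analytic $V$ and $f$, in two settings. The first is a neighbourhood of the typical value, when the equilibrium measure is regular, with one interval and soft edges, and $f$ grows no faster than $V$. The second is the whole range in which $V$ and its tilt by $f$ are confining with positive second derivative. The singular part is a convergent series in the square of an exponentially small length, with a universal leading term. On the typical line, its decay exponent is generically twice that of the earlier estimate. Where two transition lines cross, the singularity was predicted to disappear. We show that it can survive, with decay $\exp(-\gamma/\varepsilon^2)$ at distance $\varepsilon$, and we give a necessary and sufficient condition for analyticity. For $V=f=\lambda^2$ we establish the full phase diagram, including such a singularity at $\kappa=1/2$.

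## 1. Introduction

In many applications of random matrices, from quantum transport to trapped fermions, the eigenvalues have a joint density

$$
P(\lambda_1,\dots,\lambda_N)\propto\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{n=1}^N e^{-\frac{\beta N}{2}V(\lambda_n)},\qquad\beta>0, \tag{1}
$$

and the observables are linear statistics $\sum_n f(\lambda_n)$. Their rare fluctuations have probabilities exponentially small in $N^2$. The rate is the least energy of a constrained gas of charges with logarithmic repulsion [1, 2]. When the optimal density changes shape, the rate may fail to be analytic.

Grabsch, Majumdar and Texier [3] applied this method to the *truncated* linear statistics

$$
L_K=\sum_{n=1}^K f(\lambda_n),\qquad\lambda_1>\dots>\lambda_N,\qquad K/N\to\kappa\in(0,1). \tag{2}
$$

For monotone $f$, they found an infinite order transition at the typical value $s_0(\kappa)$ of $L_K/N$. The optimal density has a gap on one side of the transition and a logarithmic peak on the other. Related transitions occur for two solvable full statistics, $\sum\sqrt{\lambda_n}$ in the Laguerre ensemble [4] and $\sum|\lambda_n|$ in the Gaussian ensemble [5]. Truncated sums have also been studied for the one-dimensional plasma [6] and, at the level of typical fluctuations, for Wigner matrices [7].

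The work closest to ours is that of Grabsch [8], who allowed $f$ to be non-monotone. That paper finds a second transition line $s_1(\kappa)$, on which $\lambda_K$ sits at an extremum of $f$. At distance $\varepsilon$ from either line, it estimates the difference between the two branches of the large deviation function as $O(|\varepsilon|e^{-\mathrm{const}/|\varepsilon|})$. It also argues that the transition disappears where the lines cross.

The derivations in [3, 8] rest on a saddle point ansatz, and give an upper estimate of the singular part. Our aim is to prove the large deviation statement, to compute the singular part, and to decide what happens at a crossing.

### 1.1. Main results

The eigenvalues lie in an open interval $I$. The functions $V$ and $f$ are real analytic on $I$, and $f$ is not constant. We call $V$ *confining* if, for some $\epsilon_0>0$, $V(x)-(1+\epsilon_0)\ln(1+x^2)$ tends to $+\infty$ at both ends of $I$. We always assume this.

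For a probability measure $\rho$ on $I$ with quantile function $Q$, put

$$
U^\rho(x)=-\int\ln|x-t|\,d\rho(t),\qquad
\mathcal E[\rho]=\int(U^\rho+V)\,d\rho,\qquad
S[\rho]=\int_{1-\kappa}^1f(Q(u))\,du .
$$

Let $\rho_0$ be the minimiser of $\mathcal E$, let $s_0(\kappa)=S[\rho_0]$, and define

$$
\Phi_\kappa(s)=\inf\{\mathcal E[\rho]-\mathcal E[\rho_0]:\ S[\rho]=s\}. \tag{3}
$$

We work under either of two hypotheses.

**(A)** We have $|f|\le C(1+|V|)$, and $V$ is one-cut regular. This means that $\rho_0(x)=\sqrt{(x-a_0)(d_0-x)}/\psi(x)$, with $\psi$ analytic and positive on $[a_0,d_0]$, and that $2U^{\rho_0}+V$ is strictly larger off $[a_0,d_0]$ than on it.

**(B)** There is an open interval $J\ni0$ such that, for all $\mu\in J$, the function $V+\mu f$ is confining and has positive second derivative.

Hypothesis (A) needs no convexity. Its condition on $V$ holds for the Gaussian potential, for the Laguerre and Jacobi potentials with strictly positive parameters, and for the Cauchy potential $A\ln(1+x^2)$ with $A>1$.

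**Theorem 1.** *Assume (A) or (B). There is an open set $\mathcal D$ of points $(\kappa,s)$, containing the line $s=s_0(\kappa)$, $0<\kappa<1$, on which the following hold.*

*(i) For every $\beta>0$ and $s>s_0(\kappa)$,*

$$
\lim_{N\to\infty}\frac{2}{\beta N^2}\ln\mathbb P(L_K/N\ge s)=-\Phi_\kappa(s).
$$

*The same holds for $\mathbb P(L_K/N\le s)$ when $s<s_0(\kappa)$.*

*(ii) $\Phi$ is $C^\infty$ in $(\kappa,s)$ and strictly convex in $s$. We write $\mu=-\partial_s\Phi$.*

*(iii) Problem (3) has a unique minimiser $\rho_\star$. Either it is supported on two disjoint intervals (Phase I), or it is supported on one interval $[a,d]$. In the second case, near the point $c$ defined by $\int_c^d\rho_\star=\kappa$,*

$$
\rho_\star(x)=-\frac{g}{2\pi^2}\ln|x-c|+B+o(1),\qquad g=\mu f'(c), \tag{4}
$$

*with either $g>0$ (Phase II), or $g=0$ and $B>0$ (a critical point). The function $\Phi$ is real analytic in Phases I and II.*

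*Under (B), $\mathcal D$ can be chosen so that $\mu$ ranges over all of $J$ for each $\kappa$.*

The one-interval solution continues analytically through a critical point (Section 2.2). Where $g<0$, the continued density is negative at distances from $c$ smaller than about

$$
\ell=\exp(2\pi^2B/g). \tag{5}
$$

Our main result expresses the singularity in terms of this length.

**Theorem 2.** *Assume (A) or (B), and let $(\kappa_*,s_*)\in\mathcal D$ be a critical point. Let $\widehat\Phi$, $g$ and $B$ be the excess energy and the coefficients (4) of the continued one-interval solution. These are analytic functions of $(\kappa,s)$. In a neighbourhood of $(\kappa_*,s_*)$:*

- *Where $g\ge0$, the continued solution is $\rho_\star$, and $\Phi=\widehat\Phi$.*
- *Where $g<0$, the gas is in Phase I, its gap has width $4\ell\,(1+O(\ell^2/g^4))$, and*

$$
\boxed{\ \Phi=\widehat\Phi+\frac{g^2\ell^2}{4\pi^2}+\frac{\ell^4}{g^6}\,\mathcal M\Big(\kappa,s,\frac{\ell^2}{g^4}\Big)\ } \tag{6}
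$$

*for a function $\mathcal M$ analytic near $(\kappa_*,s_*,0)$.*

The singular part is therefore a convergent series in $\ell^2$. To leading order it equals $g^2(\text{gap width})^2/64\pi^2$, whatever $V$ and $f$ are. The formula is uniform in $(\kappa,s)$, even near a crossing of transition lines.

To state its consequences, we attach to points $a<c<d$ the quantities

$$
r(x)=\sqrt{(x-a)(d-x)},\qquad X(x)=\sqrt{\frac{d-x}{x-a}},\qquad
G(x,t)=\ln\left|\frac{X(x)+X(t)}{X(x)-X(t)}\right|,
$$

$$
v=\frac1{2\pi^2}\int_c^d\!\!\int_c^dG(x,t)f'(x)f'(t)\,dx\,dt>0,\qquad
\Gamma=\frac1{2\pi^2}\int_c^dG(c,t)f'(t)\,dt. \tag{7}
$$

In the next two theorems, $\varepsilon=s-s_*$, and all constants are evaluated at the critical point $s_*$ under consideration.

**Theorem 3.** *Let $V(x)=f(x)=x^2$. Then Theorems 1 and 2 hold with $\mathcal D=(0,1)\times(0,\infty)$. The only critical values of $s$ are $s_0(\kappa)$ and*

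$$
s_1(\kappa)=\frac{(\sin\vartheta-\vartheta\cos\vartheta)\,[\vartheta(1+2\cos^2\vartheta)-3\sin\vartheta\cos\vartheta]}{2\pi\sin^3\vartheta},\qquad\vartheta=\pi\kappa .
$$

*At $s_1$ the multiplier is $\mu_1=\pi\cos\vartheta/(\sin\vartheta-\vartheta\cos\vartheta)$.*

*(i) If $\kappa\ne\frac12$, Phase II is the open interval between $s_0$ and $s_1$. On the Phase I side of $s_j$, we have $\ln(\Phi-\widehat\Phi)\sim-\gamma_j/|\varepsilon|$, where*

$$
\gamma_0=\frac{2\pi v\sqrt{2-c^2}}{|c|},\qquad
\gamma_1=\frac{4\pi^2v\,(1+\kappa\mu_1)^3}{|\mu_1|}.
$$

*(ii) If $\kappa=\frac12$, then $s_0=s_1=\frac14$, and all other values of $s$ lie in Phase I. Nevertheless, $\Phi_{1/2}$ is not analytic at $\frac14$. On both sides,*

$$
\ln(\Phi-\widehat\Phi)\sim-\frac{(\pi^2+16)^2}{16\pi^2\,\varepsilon^2}. \tag{8}
$$

**Theorem 4.** *Assume (A) or (B), and let $(\kappa,s_*)\in\mathcal D$ be critical. Then $\Phi_\kappa$ is analytic at $s_*$ if and only if $g(\kappa,s)\ge0$ for all $s$ near $s_*$.*

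*If $g=g_m\varepsilon^m+O(\varepsilon^{m+1})$ with $g_m\ne0$, then on each side where $g_m\varepsilon^m<0$,*

$$
\Phi-\widehat\Phi=\frac{g_m^2}{4\pi^2}\,\varepsilon^{2m}\,e^{P(1/\varepsilon)}\,(1+O(\varepsilon)). \tag{9}
$$

*Here $P$ is a polynomial of degree $m$ with leading coefficient $4\pi^2\rho_\star(c)/g_m$. The non-degenerate cases are the following.*

| Location | Conditions | $m$ | $g_m$ |
|---|---|---|---|
| typical line | $\mu=0$, $f'(c)\ne0$ | 1 | $-f'(c)/v$ |
| second line | $f'(c)=0$, $\mu f''(c)\Gamma\ne0$ | 1 | $\mu f''(c)\Gamma/(\rho_\star(c)v)$ |
| crossing | $\mu=f'(c)=0$, $f''(c)\Gamma\neq0$ | 2 | $-f''(c)\Gamma/(\rho_\star(c)v^2)$ |

*Thus $\Phi_\kappa$ is singular at a crossing if $f''(c)\Gamma>0$, and analytic there if $f''(c)\Gamma<0$. Both cases occur, and every $m\ge1$ occurs at some singular point.*

These theorems confirm the phase diagram of [8] and change two of its conclusions. First, the exponent obtained there on the typical line has modulus $2\pi^2\rho_0(c)v/|f'(c)|$. This is the exponent of the gap, and that of $\Phi-\widehat\Phi$ is twice as large. Second, (8) shows that the singularity does not disappear at $\kappa=1/2$.

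### 1.2. Outline of the paper

Section 2 justifies the Coulomb gas method and proves Theorems 1 and 2, using one proposition on the closing of the gap. Section 3 treats trapped fermions and proves Theorem 3. Section 4 proves Theorem 4. Appendix A collects some integrals, and Appendix B proves the proposition.

## 2. The Coulomb gas for truncated linear statistics

### 2.1. Saddle points and large deviations

Put $V_u=V$ for $u<1-\kappa$ and $V_u=V+\mu f$ for $u>1-\kappa$. We only consider $\mu$ for which $V+\mu f$ is confining. Under (A), this includes all small $\mu$. The tilted energy is

$$
\mathcal H[\rho]=\mathcal E[\rho]+\mu S[\rho]=\iint k\,d\rho\,d\rho+\int_0^1D_u(Q(u))\,du, \tag{10}
$$

where

$$
k(x,t)=\tfrac12\ln[(1+x^2)(1+t^2)]-\ln|x-t|\ge0,\qquad D_u(x)=V_u(x)-\ln(1+x^2).
$$

The last expression in (10) is defined for all $\rho$. It is lower semicontinuous for weak convergence and has compact sublevel sets, so it has a minimiser.

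We use two classical facts [9, Chapter I]. First, $\mathcal I[\sigma]=\int U^\sigma d\sigma$ is positive for a nonzero signed measure of zero mass, finite energy and finite logarithmic moment. Second, an equilibrium measure in a confining field has compact support and satisfies the Frostman conditions: the total potential equals a constant on the support, and is at least that constant elsewhere, outside a set of zero capacity.

Call $\rho$ *stationary* if it is an $L^2$ probability density with compact support in $I$ and if, for some $c$ with $\int_c^\infty\rho=\kappa$,

$$
2\,\mathrm{pv}\!\int\frac{\rho(t)}{x-t}\,dt=w(x):=V'(x)+\mu f'(x)\mathbf 1_{x>c}\qquad\text{for $\rho$-a.e. }x. \tag{11}
$$

This is the saddle point equation of [3, 8]. Since $S$ is not linear in $\rho$, a solution is not obviously a minimiser. We prove that it is by displacement convexity, an idea due to McCann [10] and applied to the logarithmic energy by Blower [11]. For non-convex $V$ we add a ground state inequality of the kind used in [12]. Below, $Q_0$ is the quantile function of $\rho_0$.

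**Lemma 5.** *Under (B), a stationary density with $\mu\in J$ is the unique minimiser of $\mathcal H$. Under (A), there are $\eta,\mu_0>0$ such that the same is true whenever $|\mu|<\mu_0$ and $\sup|Q-Q_0|\le\eta$.*

*Proof.* For any non-decreasing $Y\in L^1(\rho)$,

$$
\iint\frac{Y(x)-Y(t)}{x-t}\,\rho(x)\rho(t)\,dx\,dt=\int Yw\rho . \tag{12}
$$

For bounded $Y$, restrict the integral to $|x-t|>\epsilon$ and let $\epsilon\to0$. Monotone convergence and the $L^2$ convergence of truncated Hilbert transforms give (12). The general case follows by truncating $Y$.

Let $\tilde\rho$ be a competitor with finite $\mathcal H$ and integrable quantile function $\tilde Q$. Put $h=\tilde Q-Q$ and $Q^\tau=Q+\tau h$. Apply (12) to the monotone map from $\rho$ to $\tilde\rho$, and to the identity. This shows that the first variation of $\mathcal H$ in the direction $h$ converges absolutely and vanishes. Taylor's formula then gives $\mathcal H[\tilde\rho]-\mathcal H[\rho]=\int_0^1(1-\tau)\mathcal Q_\tau\,d\tau$, with

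$$
\mathcal Q_\tau=\iint\left(\frac{h(u)-h(u')}{Q^\tau(u)-Q^\tau(u')}\right)^2du\,du'+\int V_u''(Q^\tau)\,h^2\,du .
$$

Under (B), this is positive unless $h=0$. Moreover the $V_u$ grow at least linearly at infinity, so every competitor with finite $\mathcal H$ has integrable $\tilde Q$. This settles case (B).

*Local convexity under (A).* Suppose that $Q$ and $\tilde Q$ are both within $\eta$ of $Q_0$. Regard $h$ as a function of $x=Q_0(u)$, and set $j_\eta(x,t)=(|x-t|+2\eta)^{-2}$. The kernel in $\mathcal Q_\tau$ is at least $j_\eta$. We also have

$$
(h(x)-h(t))^2\ge(\psi(x)-\psi(t))\left(\frac{h(x)^2}{\psi(x)}-\frac{h(t)^2}{\psi(t)}\right),
$$

because the difference is $\psi(x)\psi(t)[(h/\psi)(x)-(h/\psi)(t)]^2$. Therefore

$$
\mathcal Q_\tau\ge\int\Big[\frac{A_\eta}{\psi}+V''-C(\eta+|\mu|)\Big]h^2\rho_0,\qquad
A_\eta(x)=2\int j_\eta(x,t)(\psi(x)-\psi(t))\rho_0(t)\,dt .
$$

Since $\psi$ is smooth and $\rho_0$ is Hölder continuous on $\mathbb R$, $A_\eta$ converges uniformly as $\eta\to0$ to the corresponding principal value integral $A_0$. Equation (11) for $\rho_0$ and the Hilbert transform of the semicircle $\psi\rho_0$ give

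$$
2\int\frac{\psi(x)-\psi(t)}{x-t}\rho_0(t)\,dt=\psi(x)V'(x)-\pi(2x-a_0-d_0).
$$

Differentiating, we find $A_0+\psi V''=2\pi$. Hence $\mathcal Q_\tau>0$ for $h\neq0$ when $\eta$ and $\mu$ are small. We fix such an $\eta$.

*Localisation under (A).* It remains to show that, for small $\mu$, every minimiser of $\mathcal H$ is within $\eta$ of $Q_0$. Let $\rho$ now denote a minimiser, and let $\mu\to0$, with $\kappa$ arbitrary. Let $\phi_0$ be $2U^{\rho_0}+V$ minus its value on $[a_0,d_0]$. Then

$$
\mathcal E[\rho]-\mathcal E[\rho_0]=\mathcal I[\rho-\rho_0]+\int\phi_0\,d\rho .
$$

Outside $I'=[a_0-\eta/2,d_0+\eta/2]$ we have $\phi_0\ge c_1(1+|V|)$ for some $c_1>0$. Thus $|S[\rho]|\le C(1+\mathcal E[\rho]-\mathcal E[\rho_0])$. Comparison with $\rho_0$ gives $\mathcal E[\rho]\to\mathcal E[\rho_0]$, so $\rho\to\rho_0$ weakly.

Suppose that $\rho$ has mass $t>0$ outside $I'$. Write $\rho=(1-t)\rho_1+t\rho_2$, where $\rho_1$ and $\rho_2$ are probability measures on $I'$ and on its complement. Then $t\to0$ and $\rho_1\to\rho_0$. Lower semicontinuity of potentials and continuity of $U^{\rho_0}$ give $U^{\rho_1-\rho_0}\ge-o(1)$ uniformly on $\mathbb R$, and $\int U^{\rho_1-\rho_0}d\rho_0\to0$. Expanding $\mathcal I$, we obtain

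$$
\mathcal E[\rho]-\mathcal E[\rho_0]\ge(1-t)^2(\mathcal E[\rho_1]-\mathcal E[\rho_0])-o(t)+t\int\phi_0\,d\rho_2 .
$$

It follows that $\mathcal E[\rho_1]\to\mathcal E[\rho_0]$, and then that

$$
\mathcal E[\rho]-\mathcal E[\rho_1]\ge\tfrac12c_1t\int(1+|V|)\,d\rho_2 .
$$

On the other hand, $\rho_1$ has mass $\kappa+O(t)$ to the right of the point where $\rho$ has mass $\kappa$ to its right. Hence $|S[\rho]-S[\rho_1]|\le Ct\int(1+|V|)\,d\rho_2$. For small $\mu$ this contradicts minimality.

So $\rho$ is supported in $I'$. Since $Q$ is monotone and $Q_0$ is continuous on $[0,1]$, weak convergence gives $\limsup\sup|Q-Q_0|\le\eta/2$. ∎

The link with finite $N$ is an adaptation of the argument of Ben Arous and Guionnet [1].

**Lemma 6.** *Suppose that $\mathcal H$ is minimised by a stationary density. Then*

$$
-\lim_{N\to\infty}\frac2{\beta N^2}\ln\mathbb E\,e^{-\frac{\beta N}2\mu L_K}=\Psi(\mu):=\min\mathcal H-\mathcal E[\rho_0].
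$$

*Proof.* Let $Z_N(\mu)=\int e^{-\beta H_N/2}\,d\lambda$ be the integral of the weight (1) multiplied by $e^{-\beta N\mu L_K/2}$. It suffices to show that $-\frac2{\beta N^2}\ln Z_N(\mu)\to\min\mathcal H$.

Sample the $\lambda_n$ independently from the minimiser, which has finite entropy and compact support. Jensen's inequality and the law of large numbers give $\limsup\le\min\mathcal H$.

For the other bound, add a constant to $V$ so that $D_u\ge\epsilon_0\ln(1+x^2)$. Let $\mathcal H_M$ be (10) with $k$ and $D_u$ capped at $M$. For $0<t<1$,

$$
H_N\ge(1-t)N^2\big(\inf\mathcal H_M-o(1)\big)+t\epsilon_0N\sum_n\ln(1+\lambda_n^2).
$$

The last term contributes at most $e^{O(N)}$ to the integral, so $\liminf\ge(1-t)\inf\mathcal H_M$. The functionals $\mathcal H_M$ are weakly continuous and increase to $\mathcal H$, and their near-minimisers are tight as $M\to\infty$. Therefore $\inf\mathcal H_M\to\min\mathcal H$. Finally, let $t\to0$. ∎

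### 2.2. Solutions of the saddle point equation

*One interval.* Let $\theta=(a,c,d,\mu)$ with $a<c<d$, and put $\alpha(x)=2\arctan X(x)$. By Tricomi's formula [13], the solution of (11) on $[a,d]$ with total mass one, allowed to change sign, is $-n'$, where

$$
n(x)=\frac{\alpha(x)}\pi-\frac1{2\pi^2}\int_a^dG(x,t)w(t)\,dt. \tag{13}
$$

Define

$$
E_1=\frac1{2\pi}\int_a^d\frac wr,\qquad
E_2=\frac1{2\pi}\int_a^d\frac{(t-c)w(t)}{r(t)}\,dt,\qquad
\hat\rho(x)=\frac{r(x)}{2\pi^2}\,\mathrm{pv}\!\int_a^d\frac{w(t)\,dt}{r(t)(t-x)} .
$$

By (A.1),

$$
-n'(x)=\hat\rho(x)+\frac{1-E_2+(a+d-c-x)E_1}{\pi r(x)} .
$$

The solution is thus bounded at $a$ and $d$ exactly when $E_1=0$ and $E_2=1$, and it then equals $\hat\rho$. With $g=\mu f'(c)$, (A.1) also gives two other forms of $\hat\rho$, valid for every $\theta$:

$$
2\pi^2\hat\rho(x)=\int_a^dG(x,t)w'(t)\,dt+g\,G(x,c), \tag{14}
$$

$$
2\pi^2\hat\rho(x)=r(x)\left[\int_a^d\frac{V'(t)-V'(x)}{(t-x)r(t)}dt+\mu\int_c^d\frac{f'(t)-f'(x)}{(t-x)r(t)}dt\right]+\mu f'(x)G(x,c). \tag{15}
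$$

In (14), $w'$ is the derivative away from $c$. Formula (15) shows that $\hat\rho/r$ is analytic in $(x,\theta)$ away from $x=c$, including at the edges. Near $c$ it gives

$$
\hat\rho(x)=-\frac{\mu f'(x)}{2\pi^2}\ln|x-c|+\mathcal B(x), \tag{16}
$$

with $\mathcal B$ analytic in $(x,\theta)$. We set

$$
B=\mathcal B(c),\qquad B^\circ=\lim_{x\to c}\Big[\hat\rho(x)-\frac g{2\pi^2}G(x,c)\Big].
$$

When $g=0$, both equal $\hat\rho(c)$.

Call $\theta$ *regular* if $E_1=0$, $E_2=1$, $g\ge0$, $B^\circ>0$ and $\inf\hat\rho/r>0$. By (15) and (16), the last two conditions persist at all nearby $\theta$ with $g\ge0$.

**Lemma 7.** *The map*

$$
\mathbf E(\theta)=\Big(E_1,\ E_2,\ \int_c^d\hat\rho,\ \int_c^df\hat\rho\Big)
$$

*is analytic, and its Jacobian is invertible at every regular $\theta$. Along $\mathbf E=(0,1,\kappa,s)$ with $\kappa$ fixed,*

$$
\frac{dc}{d\mu}=-\frac\Gamma{B^\circ},\qquad\frac{ds}{d\mu}=-v-\frac{g\,\Gamma^2}{B^\circ}<0. \tag{17}
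$$

*Proof.* Analyticity follows from (15) and (16), using $x-c$ as the integration variable near $c$.

Let $e$ be $a$ or $d$. Subtract the constant $w(e)$ from $w$ and differentiate under the integral. This gives $\partial_eE_1=\frac\pi2(\hat\rho/r)(e)>0$ and, since $E_1=0$, also $\partial_eE_2=(e-c)\partial_eE_1$. So the first two equations determine $a$ and $d$ as analytic functions of $(c,\mu)$.

On these solutions, (A.2) gives $\partial_an=\partial_dn=0$. A variation $(\dot c,\dot\mu)$ therefore changes $n$, at fixed $x\ne c$, by

$$
\dot n(x)=\frac{g\,\dot c}{2\pi^2}G(x,c)-\frac{\dot\mu}{2\pi^2}\int_c^dG(x,t)f'(t)\,dt .
$$

By (16), the variation of $n(c+\xi)$ at fixed $\xi$ tends to that of $\kappa=n(c)$ as $\xi\to0$. Hence

$$
\dot\kappa=\lim_{x\to c}\,[\dot n(x)-\dot c\,\hat\rho(x)]=-B^\circ\dot c-\Gamma\dot\mu .
$$

Finally, $s=\kappa f(c)+\int_c^df'n$. When $\dot\kappa=0$, this gives $\dot s=\int_c^df'\dot n=g\Gamma\dot c-v\dot\mu$. These two relations prove (17) and the invertibility. ∎

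The *continued one-interval solution* of Theorem 2 is $\hat\rho$ at $\hat\theta(\kappa,s)=\mathbf E^{-1}(0,1,\kappa,s)$.

*Two intervals.* Now let $c$ be the centre of a gap of half-width $\delta$. Put $\Sigma=[a,c-\delta]\cup[c+\delta,d]$. Let $y(z)=\sqrt{(z-c)^2-\delta^2}$ and $\tilde r(z)=\sqrt{(z-a)(z-d)}$, both asymptotic to $z$ at infinity. In particular $y<0$ to the left of the gap. Define

$$
W(z)=\frac{\tilde r(z)y(z)}{2\pi}\int_\Sigma\frac{w(t)}{r(t)y(t)}\frac{dt}{z-t},\qquad
m_j=\frac1{2\pi}\int_\Sigma\frac{(t-c)^jw(t)}{r(t)y(t)}\,dt . \tag{18}
$$

By the Plemelj formulas, the boundary values of $W$ on $\Sigma$ are $w/2\mp i\pi\rho$, where

$$
\rho(x)=\frac{r(x)y(x)}{2\pi^2}\,\mathrm{pv}\!\int_\Sigma\frac{w(t)}{r(t)y(t)}\frac{dt}{t-x}. \tag{19}
$$

Consider the equations

$$
m_0=m_1=0,\qquad m_2=1,\qquad\int_{c+\delta}^d\rho=\kappa,\qquad\int_{c+\delta}^df\rho=s. \tag{20}
$$

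The first three say that $W\sim1/z$, so that $W$ is the Stieltjes transform of $\rho$. Thus, if (20) holds and $\rho\ge0$, then $\rho$ is stationary and $S[\rho]=s$. Conversely, a stationary density on $\Sigma$ with four square root edges has this form. To see it, divide its Stieltjes transform by $\tilde ry$ and apply Cauchy's formula.

For both kinds of solution, $2U^\rho+V$ is constant on the left part of the support and $2U^\rho+V+\mu f$ is constant on the right part. Hence

$$
2\mathcal E[\rho]=\int V\rho+(1-\kappa)\,[2U^\rho+V](a)+\kappa\,[2U^\rho+V+\mu f](d)-\mu s. \tag{21}
$$

In particular, $\widehat\Phi=\mathcal E[\hat\rho]-\mathcal E[\rho_0]$ is analytic in $(\kappa,s)$. The following proposition is proved in Appendix B.

**Proposition 8.** *Let $\theta_*$ be regular, with $g(\theta_*)=0$ and $\mathbf E(\theta_*)=(0,1,\kappa_*,s_*)$. Evaluate $g$, $B$ and $\ell$ at $\hat\theta(\kappa,s)$, and put $\zeta=\ell^2/g^4$. For $(\kappa,s)$ near $(\kappa_*,s_*)$ with $g<0$, equations (20) have a solution*

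$$
\theta=\hat\theta+g^2\tau(\kappa,s,\zeta),\qquad\delta=2\ell\,e^{\omega(\kappa,s,\zeta)},
$$

*where $\tau$ and $\omega$ are analytic and vanish at $\zeta=0$. Its density is non-negative, and tends in $L^1$ to the critical density as $(\kappa,s)\to(\kappa_*,s_*)$. Its excess energy is the right side of (6).*

### 2.3. Proof of Theorems 1 and 2

*Near a critical point.* Take $\hat\rho$ where $g\ge0$, and the density of Proposition 8 where $g<0$. This gives a stationary density for every $(\kappa,s)$ near $(\kappa_*,s_*)$. Its quantile function tends uniformly to the critical one, because the outer edges converge and the critical density is positive inside its support.

The function $\zeta\mathbf 1_{g<0}=g^{-4}e^{4\pi^2B/g}\mathbf 1_{g<0}$ is $C^\infty$, and all its derivatives vanish on $\{g=0\}$. So the energy and the multiplier are $C^\infty$ in $(\kappa,s)$, and analytic where $g\ne0$. By (17), $\partial_s\mu=-1/v<0$ at the critical point.

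*Case (A).* Every point of the typical line corresponds to a regular $\theta$ with $\mu=0$. By Lemma 5, the nearby densities just constructed are the unique minimisers of $\mathcal H$. For each $\kappa_*$, this covers a small open rectangle around $(\kappa_*,0)$ in the $(\kappa,\mu)$ plane. Let $\mathcal D$ be the image in the $(\kappa,s)$ plane of the union of these rectangles.

*Case (B): shape of a minimiser.* Let $\mu\in J$ and let $\rho$ minimise $\mathcal H$. Split it at a point $c$ into a left part $\rho_L$ of mass $1-\kappa$ and a right part $\rho_R$. Each part is the equilibrium measure of its side of $c$, in the field $V+2U^{\rho_R}$ or $V+\mu f+2U^{\rho_L}$ respectively. The total potential is strictly convex in any gap inside one part. The Frostman conditions exclude such a gap, so each part is supported on an interval.

Suppose that the two intervals touch. Finite energy implies $U^\rho\in H^{1/2}_{\rm loc}$, so $U^\rho$ has no jump at $c$. Thus $2U^\rho+V+\mu(f-f(c))\mathbf 1_{x>c}$ is a single constant on $[a,d]$. By positivity of $\mathcal I$, we get $\rho=-n'$.

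An inverse square root singularity at $a$ or $d$ would make $U^\rho$ drop like a square root just outside the support, against the Frostman inequality. So $E_1=0$ and $E_2=1$. Positivity and (16) force $g\ge0$. Since $w'>0$, formulas (14) and (A.1) show that $\theta$ is regular.

Suppose instead that the intervals are disjoint, and take $c$ midway between them. Apply the same argument to each part, in its own analytic and strictly convex field. By (14) and (15), the density on each interval is a positive analytic function times the square root vanishing at its two ends.

*Case (B): dependence on the parameters.* Critical points were treated above, and Lemma 7 treats Phase II. In Phase I we apply the implicit function theorem to the first four equations of (20), in the spirit of [14].

Consider a variation of the four edges in the kernel of their Jacobian. The variation $\dot W$ has opposite boundary values on $\Sigma$ and is $O(z^{-2})$ at infinity. At an edge $e$, its leading singularity is a nonzero constant times $\dot e\,(z-e)^{-1/2}$. By Liouville's theorem, $\dot W=C/(\tilde ry)$. The mass of the right interval does not vary, so $C=0$, and every $\dot e$ vanishes.

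The solution therefore extends analytically in $(\kappa,\mu)$, and it stays positive. Its derivative $\dot\rho$ in $\mu$ has zero mass on each interval, and $2U^{\dot\rho}+f\mathbf 1_{x>c}$ is constant on each. Since $f$ is not constant, $\dot\rho\ne0$, and $\partial_\mu s=-2\mathcal I[\dot\rho]<0$. The energy is analytic by (21).

By Lemma 5, all these local families consist of the unique minimisers of $\mathcal H$. Let $\mathcal D$ be the image of $(0,1)\times J$.

*Conclusion in both cases.* The unique minimiser of $\mathcal H$ is also the unique minimiser of (3) at its own value $s(\mu)$ of $S$. This proves Theorem 2, Theorem 1(iii), and the smoothness of $\Phi$.

The function $\Psi$ is concave, with the continuous supergradient $s(\mu)$. Hence

$$
\Psi'(\mu)=s(\mu),\qquad\Phi_\kappa(s(\mu))=\Psi(\mu)-\mu s(\mu),\qquad\partial_s\Phi=-\mu .
$$

As $s(\mu)$ is strictly decreasing, (ii) follows.

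Lemma 6 and Chernoff's inequality give the upper bound in (i). Since $\Psi$ is differentiable, Lemma 6 also shows that $L_K/N\to s(\mu)$ in probability under the law tilted by $e^{-\beta N\mu L_K/2}$. Choose $s(\mu)$ just inside the tail, undo the tilt, and let $s(\mu)\to s$. This gives the lower bound. ∎

## 3. Application to trapped fermions

Take $V(x)=f(x)=x^2$. For $\beta=2$, (1) describes the ground state of $N$ free fermions in a harmonic trap [15]. The statistic $L_K$ is then proportional to the potential energy of the $K$ rightmost particles, the observable studied in [8]. We prove Theorem 3, for any $\beta$.

### 3.1. Range of the statistic

Hypothesis (B) holds with $J=(-1,\infty)$. Taking $Y(x)=x$ in (12) gives $2(1+\mu)s\le1$, so $s\to0$ as $\mu\to\infty$.

As $\mu\to-1$, move the right part of a fixed density to distance $(1+\mu)^{-1/2}$. This shows that $\Psi(\mu)\le\kappa(1-\kappa)\ln(1+\mu)+O(1)$, so $s=\Psi'$ is unbounded. Hence $\mathcal D=(0,1)\times(0,\infty)$.

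### 3.2. The one-interval solution

Write $[a,d]=[p-R,p+R]$, $c=p+R\cos\vartheta$ and $\Lambda=1+\mu\vartheta/\pi$. Formula (15) reduces to the density found in [8]:

$$
\hat\rho(x)=\frac\Lambda\pi\,r(x)+\frac{\mu x}{\pi^2}G(x,c).
$$

Using (13) and (A.3), the conditions $E_1=0$, $E_2=1$ and $n(c)=\kappa$ become

$$
\pi\Lambda p=-\mu R\sin\vartheta,\qquad\Lambda(R^2-p^2-pc)=2,\qquad\Lambda Rc\sin\vartheta=2(\vartheta-\pi\kappa). \tag{22}
$$

Here $g=2\mu c$, and $G(x,c)=\ln(2R\sin^2\vartheta/|x-c|)+o(1)$ near $c$. So, as a critical point is approached from Phase I, (6) reads

$$
\Phi-\widehat\Phi\sim\frac{4\mu^2c^2R^2\sin^4\vartheta}{\pi^2}\,\exp\left(\frac{2\pi\Lambda R\sin\vartheta}{\mu c}\right), \tag{23}
$$

with all parameters taken on the continued solution.

### 3.3. The two transition lines

A critical point has $\mu=0$ or $c=0$. The first case is the semicircle law, with $s=s_0(\kappa)$.

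If $c=0$, then (22) gives

$$
\vartheta=\pi\kappa,\qquad\mu=\mu_1,\qquad\Lambda=\frac{\sin\vartheta}{\sin\vartheta-\vartheta\cos\vartheta},\qquad\Lambda R^2\sin^2\vartheta=2 .
$$

We have $\mu_1>-1$, because $\sin\vartheta+(\pi-\vartheta)\cos\vartheta>0$. This solution is positive by (14), so it is the minimiser. By (A.3), its value of $s$ is

$$
\frac{\Lambda R^4}\pi\int_0^\vartheta\Big[(\cos\alpha-\cos\vartheta)^2\sin^2\alpha+\tfrac14\cos\vartheta\,(\cos\alpha-\cos\vartheta)^3\Big]d\alpha .
$$

The integral equals $\frac18\sin^2\vartheta\,[\vartheta(1+2\cos^2\vartheta)-3\sin\vartheta\cos\vartheta]$, which gives the stated $s_1(\kappa)$. At this point,

$$
\rho_\star(0)^2=\frac{2\Lambda}{\pi^2},\qquad\Gamma=\frac1{\pi^2\Lambda^2}. \tag{24}
$$

Let $\kappa\neq\frac12$. Both $\mu_1$ and the value of $c$ at $\mu=0$ have the sign of $\frac12-\kappa$. By (17), $c$ decreases through $0$ as $\mu$ increases through $\mu_1$. So $g$ has the sign of $\mu(\mu_1-\mu)$ near both critical points. Phases I and II are open sets, so the phase is constant on each of the three remaining intervals of $\mu$. This gives the phase diagram.

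Finally, Theorem 2 gives $\ln(\Phi-\widehat\Phi)\sim4\pi^2\rho_\star(c)/g$. By (17), $g\sim-2c\varepsilon/v$ at $s_0$, and $g\sim2\mu_1\Gamma\varepsilon/(\rho_\star(0)v)$ at $s_1$. Together with (24), these yield $\gamma_0$ and $\gamma_1$.

### 3.4. The crossing at $\kappa=1/2$

Here $\mu_1=0$, $c=0$, $R=\sqrt2$ and $s=\frac14$. Integration by parts with (A.1) gives

$$
\int_0^{\sqrt2}2t\,G(x,t)\,dt=x^2G(x,0)+r(x)\Big(\frac{\pi x}2+\sqrt2\Big).
$$

Multiplying by $2x$ and integrating, we get $2\pi^2v=\frac43+\frac{\pi^2}4+\frac83$. Thus $v=(\pi^2+16)/8\pi^2$, in agreement with the variance computed in [8].

By (17) and (24), $c\sim-\mu/(\sqrt2\,\pi)$ and $\mu\sim-\varepsilon/v$. Therefore

$$
g\sim-\frac{\sqrt2}{\pi v^2}\,\varepsilon^2,\qquad\frac{4\pi^2B}{g}\sim-\frac{4\pi^2v^2}{\varepsilon^2}.
$$

This proves (8), and shows that both sides lie in Phase I. The difference $\Phi-\widehat\Phi$ is positive for $\varepsilon\ne0$ and vanishes to infinite order at $0$, so it is not analytic. Theorem 3 is proved. ∎

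Physically, a constraint of either sign moves $\lambda_K$ to the side of the minimum of $f$ where the extra force pulls the two groups of charges apart. The gap closes at a single value of $s$ and reopens at once, and this is enough to break analyticity.

## 4. Universality

We now prove Theorem 4. If $g\ge0$ near $s_*$, then $\Phi_\kappa=\widehat\Phi$ is analytic there. Otherwise, by (6), the difference $\Phi_\kappa-\widehat\Phi$ vanishes to infinite order at $s_*$ without vanishing identically, so $\Phi_\kappa$ is not analytic.

If $g$ has a zero of order $m$, then $4\pi^2B/g$ has a pole of order $m$. Let $P(1/\varepsilon)$ be its Laurent expansion up to and including the constant term. Then (6) gives (9).

At a critical point, (17) gives

$$
\partial_s\mu=-\frac1v,\qquad\partial_sc=\frac{\Gamma}{\rho_\star(c)\,v}.
$$

Substituting these into $g=\mu f'(c)$ gives the table.

For the examples, take $V=x^2$ and $\kappa=\frac12$, so that $c=0$ at the typical value. Any bounded non-constant analytic $f$ satisfies (A). If $f(0)=0$, then by (A.3) the sign of $\Gamma$ is that of $\int_0^{\sqrt2}f(t)\,dt/(t\,r(t))$.

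- For $f=\tanh^mx$ we have $\Gamma>0$. Then $g$ has a zero of order exactly $m$, with $g_m<0$. The singular part is present on one side if $m$ is odd, and on both sides if $m$ is even.
- For $f=(x^2-Ax^4)e^{-x^2}$ with $A$ large, we have $f''(0)>0>\Gamma$. Both sides lie in Phase II, and $\Phi_{1/2}$ is analytic at the crossing.

This completes the proof. ∎

The same formulas establish the local geometry sketched in [8]. Along the typical line, $\mu=0$ and $dc/d\kappa=-1/\rho_0(c)\ne0$. So the parameters $(\mu,c)$ of the continued solution are local analytic coordinates on $\mathcal D$. Near a non-degenerate extremum $c_*$ of $f$, the critical set $\{\mu f'(c)=0\}$ consists of the two axes $\mu=0$ and $c=c_*$. The phases alternate in the four quadrants.

## 5. Conclusion

Under hypothesis (A) or (B), we have proved the Coulomb gas description of truncated linear statistics and found its singularities exactly. They are all governed by one analytic function, the jump $g=\mu f'(c)$ of the force at the last retained eigenvalue. Its sign selects the phase, and its order of vanishing fixes the type of essential singularity. For trapped fermions, the large deviation function is singular for every $\kappa\in(0,1)$, including $\kappa=1/2$.

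We have not treated hard edges, equilibrium measures with several intervals, or the limits $\kappa\to0$ and $\kappa\to1$. Under (A) alone, the results concern a neighbourhood of the typical line. The coefficient $1/4\pi^2$ in (6) comes from a computation inside the gap only. We therefore expect it to persist with hard edges or several intervals, but we have not proved this.

## Appendix A. Some integrals

The kernel $G$ is symmetric and positive on $(a,d)^2$. Since $x=\frac{a+d}2+\frac{d-a}2\cos\alpha(x)$, we have

$$
G(x,t)=2\sum_{j\ge1}\frac{\sin j\alpha(x)\,\sin j\alpha(t)}{j},\qquad
\partial_tG=-\frac{r(x)}{r(t)(t-x)},\qquad\int_a^dG(x,t)\,dt=\pi r(x). \tag{A.1}
$$

The series shows that $G$ is positive definite, so $v>0$. Direct differentiation gives

$$
\partial_a\alpha=\frac{X}{d-a},\quad\partial_aG=-\frac{X(x)X(t)}{d-a},\quad
\partial_d\alpha=\frac1{(d-a)X},\quad\partial_dG=\frac1{(d-a)X(x)X(t)}. \tag{A.2}
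$$

For smooth $h$, integration by parts gives

$$
\int_c^dG(c,t)h'(t)\,dt=r(c)\int_c^d\frac{h(t)-h(c)}{t-c}\,\frac{dt}{r(t)}, \tag{A.3}
$$

and the same identity holds on $[a,c]$.

Next, let $q=\delta^2$, $y=\sqrt{\xi^2-q}$ and $\mathcal L=\ln((\xi+y)/\delta)$. For $\operatorname{Im}\xi>0$,

$$
T(\xi):=\int_\delta^\infty\frac{dt}{\sqrt{t^2-q}\,(t-\xi)}=\frac{i\pi-\mathcal L}{y},\qquad T(-\xi)=\frac{\mathcal L}{y}. \tag{A.4}
$$

The first formula extends to $|\xi|>\delta$, $0<\arg\xi<2\pi$. The function $T$ is holomorphic off $[\delta,\infty)$, where it jumps by $2\pi i/y$. If $h$ is holomorphic on $|\xi|\le\eta$, Cauchy's theorem therefore gives

$$
\int_\delta^\eta\frac{h(t)\,dt}{\sqrt{t^2-q}}=-\frac1{2\pi i}\oint_{|\xi|=\eta}h(\xi)T(\xi)\,d\xi=h_0(q)+h_1(q)\ln q . \tag{A.5}
$$

Here $h_0$ and $h_1$ are analytic at $q=0$, and analytic in any parameters on which $h$ depends analytically. Indeed, on the circle, $\mathcal L=\ln\xi+\ln(1+\sqrt{1-q/\xi^2})-\frac12\ln q$.

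Finally, let $\Omega(t)=\int_t^1\arccos t'\,dt'$. Two integrations by parts give

$$
\int_0^1\Omega(t)\ln(2t)\,dt=\int_0^1\frac{\frac12t^2\ln(2t)-\frac34t^2}{\sqrt{1-t^2}}\,dt=\frac\pi{16}-\frac{3\pi}{16}=-\frac\pi8. \tag{A.6}
$$

## Appendix B. The closing of the gap

We prove Proposition 8. In the first two steps, $\theta$ and $q=\delta^2$ are independent variables, and equations (20) are not imposed. We write $\xi$ for $x-c$ or $z-c$.

Let $\mathcal A_j$ be the set of polynomials in $\ln q$ of degree at most $j$, whose coefficients are analytic in $(\theta,q)$ near $(\theta_*,0)$, and in any other variable present. We will use the following observation repeatedly.

> (∗) If $F\in\mathcal A_j$ has a finite limit $F_0$ as $q\to0$ for all values of the other variables in an open set, then $F-F_0\in q\mathcal A_j$.

This holds because the coefficients of the positive powers of $\ln q$ must vanish at $q=0$.

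### B.1. Form of the solution near the gap

Fix a small $\eta>0$, and let $|\xi|\le\eta$ with $\operatorname{Im}\xi>0$. Split the integral in (18) at distance $2\eta$ from $c$. In each of the two inner pieces, write $w/r$ as its analytic continuation to $z$ plus a multiple of $t-z$. By (A.5),

$$
\int_\Sigma\frac{w(t)}{r(t)y(t)}\frac{dt}{t-z}=\frac{(V'+\mu f')(z)\,T(\xi)+V'(z)\,T(-\xi)+2\pi^2H(z)}{r(z)},
$$

where $H\in\mathcal A_1$ is analytic in $z$ on the whole disc and real on the real axis. Since $\tilde r=ir$ in the upper half-plane, (A.4) gives

$$
W=\frac{V'+\mu f'}2+\frac{i\mu f'}{2\pi}\mathcal L-i\pi yH .
$$

Taking boundary values on $\Sigma$ and in the gap, we obtain

$$
\rho(x)=-\frac{\mu f'(x)}{2\pi^2}\operatorname{arccosh}\frac{|\xi|}\delta+y(x)H(x),\qquad\delta\le|\xi|\le\eta, \tag{B.1}
$$

$$
V'+\mu f'-2W=\frac{\mu f'}\pi\arccos\frac\xi\delta+O(\delta|\ln\delta|),\qquad|\xi|<\delta. \tag{B.2}
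$$

On the rest of $\Sigma$, including the outer edges, $\rho/r$ belongs to $\mathcal A_1$. Indeed, (A.5) handles the part of (19) near the gap, and the remaining part is analytic in $q$. In the same way, $m_0,m_1,m_2\in\mathcal A_1$.

### B.2. Comparison with one interval

Insert the identity $\frac1{t-x}=-\frac1{x-c}+\frac{t-c}{(x-c)(t-x)}$ in (19). This gives

$$
\rho(x)=\frac{r(x)y(x)}{x-c}\left[-\frac{m_0}\pi+\frac1{2\pi^2}\,\mathrm{pv}\!\int_\Sigma\frac{t-c}{y(t)}\,\frac{w(t)\,dt}{r(t)(t-x)}\right].
$$

Let $q\to0$ with $\theta$ and $x\ne c$ fixed. Since $m_0=O(|\ln q|)$ and $y(x)/(x-c)=1+O(q)$, we get

$$
\rho+\frac{m_0r}\pi\to\hat\rho,\qquad m_1\to E_1,\qquad m_2\to E_2 .
$$

Comparing (B.1) with (16), and applying (∗), we find

$$
\frac{\mu f'(x)}{2\pi^2}\ln\frac\delta2+\xi H(x)+\frac{m_0r(x)}\pi-\mathcal B(x)\in q\mathcal A_1 . \tag{B.3}
$$

For $|\xi|\ge\sqrt\delta$ we have $\operatorname{arccosh}(|\xi|/\delta)=\ln(2|\xi|/\delta)+O(\delta)$ and $y=\xi+O(\delta^{3/2})$. Using (B.3) for $|\xi|\le\eta$, and (∗) beyond, we obtain the uniform estimate

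$$
\rho+\frac{m_0r}\pi=\hat\rho+O(\delta\,r)\qquad\text{for }|\xi|\ge\sqrt\delta . \tag{B.4}
$$

For $|\xi|\le\sqrt\delta$, (B.1) gives $\rho=O(|\ln\delta|)$.

Let $\chi$ be one of $1$, $f$, $V$, $\ln(x-a)$, $\ln(d-x)$. Then $\int_{c+\delta}^d\chi\rho$ belongs to $\mathcal A_2$. Near the gap, this follows from (A.5), after integrating the first term of (B.1) by parts and writing $y=(\xi^2-q)/y$ in the second. By (B.4) and (∗),

$$
\int_{c+\delta}^d\chi\rho+\frac{m_0}\pi\int_c^d\chi r-\int_c^d\chi\hat\rho\in q\mathcal A_2 . \tag{B.5}
$$

The same holds on the left interval.

Combining these facts with (B.3) at $\xi=0$, we see that (20) is equivalent to

$$
\mathbf E(\theta)=(0,1,\kappa,s)+q\,\mathbf P,\qquad g(\theta)\ln\frac\delta2=2\pi^2B(\theta)+qP_0, \tag{B.6}
$$

where $P_0$ and the entries of $\mathbf P$ belong to $\mathcal A_2$.

### B.3. Solving the equations

From now on, $g$ and $B$ without an argument are evaluated at $\hat\theta(\kappa,s)$, and $g<0$. Substitute $\theta=\hat\theta+g^2\tau$ and $\delta=2\ell e^\omega$ in (B.6), with unknowns $\tau\in\mathbb R^4$ and $\omega\in\mathbb R$. Then

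$$
q=4g^4\zeta e^{2\omega},\qquad g\ln q=4\pi^2B+2g(\omega+\ln2).
$$

Every element of $q\mathcal A_2$ thus becomes $g^2\zeta$ times an analytic function of $(\kappa,s,\zeta,\tau,\omega)$. We may also write

$$
\mathbf E(\theta)-\mathbf E(\hat\theta)=g^2\mathsf M\tau,\qquad g(\theta)=g+g^2\,\mathbf e_1\!\cdot\tau,\qquad B(\theta)=B+g^2\,\mathbf e_2\!\cdot\tau,
$$

where $\mathsf M$, $\mathbf e_1$ and $\mathbf e_2$ are analytic. The matrix $\mathsf M$ is invertible by Lemma 7. Divide the first equation of (B.6) by $g^2$ and the second by $g$. They become

$$
\mathsf M\tau=\zeta\,\mathbf F,\qquad
\omega+(2\pi^2B+g\omega)\,\mathbf e_1\!\cdot\tau-2\pi^2g\,\mathbf e_2\!\cdot\tau=g\zeta F_0,
$$

with $\mathbf F$ and $F_0$ analytic.

This system contains no logarithm and no negative power of $g$. Treat $\zeta$ as an independent variable. At $\zeta=0$ the system has the solution $\tau=\omega=0$, where its Jacobian in $(\tau,\omega)$ is block triangular and invertible. The analytic implicit function theorem gives $\tau$ and $\omega$ as claimed. The actual value $\zeta=\ell^2/g^4$ tends to $0$ with $g$, so it may be substituted. In particular,

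$$
\theta-\hat\theta=O(\ell^2/g^2),\qquad\delta=2\ell\,(1+O(\zeta)). \tag{B.7}
$$

### B.4. Positivity

Let $B_*>0$ be the value of $B$ at the critical point. Recall that $\delta$ is smaller than any power of $|g|$. We consider three regions.

- For $\delta<|\xi|\le\sqrt\delta$, we have $\mu f'(x)=g+O(\sqrt\delta)$ and $|y|\le|\xi|\operatorname{arccosh}(|\xi|/\delta)$. By (B.1),
$$
\rho=\Big[\frac{|g|}{2\pi^2}+O(\sqrt\delta\,|\ln\delta|)\Big]\operatorname{arccosh}\frac{|\xi|}\delta>0 .
$$
- For $\sqrt\delta\le|\xi|\le\eta'$, we have $-\frac g{2\pi^2}\ln|\xi|\ge-\frac12B_*-o(1)$. By (B.4) and (16), $\rho\ge\frac12B_*-O(\eta'|\ln\eta'|)-o(1)$. This is positive for a small fixed $\eta'$.
- For $|\xi|\ge\eta'$, (B.4) shows that $\rho/r$ converges uniformly to its value at $\theta_*$, which is bounded below by a positive constant.

Convergence in $L^1$ follows from (B.4) and the bound $\rho=O(|\ln\delta|)$ on $|\xi|\le\sqrt\delta$.

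### B.5. The leading singular term

Let $\hat\rho$ now be the one-interval solution at $\hat\theta=(\hat a,\hat c,\hat d,\hat\mu)$. By (B.7), $\hat c$ lies in the gap of $\rho$. Define

$$
\phi=2U^\rho+V+\mu f\mathbf 1_{x>\hat c}-C_\pm,\qquad
\hat\phi=2U^{\hat\rho}+V+\hat\mu f\mathbf 1_{x>\hat c}-\hat C_\pm .
$$

The constants on each side of $\hat c$ are chosen so that $\phi=0$ on $\Sigma$ and $\hat\phi=0$ on $[\hat a,\hat d]$.

The densities $\rho$ and $\hat\rho$ have the same mass on each side of $\hat c$, and give the same integral to $f\mathbf 1_{x>\hat c}$. This yields the exact identity

$$
\mathcal E[\rho]-\mathcal E[\hat\rho]=\frac12\int(\phi+\hat\phi)(\rho-\hat\rho)=\frac12\int\hat\phi\,\rho-\frac12\int\phi\,\hat\rho . \tag{B.8}
$$

Outside the gap, the integrands on the right vanish except between $a$ and $\hat a$, and between $d$ and $\hat d$. These intervals have length $O(\ell^2/g^2)$. On them the potentials are Lipschitz and the densities are bounded, so they contribute $O(\ell^4/g^4)$.

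Inside the gap, integrate (B.2) from the right edge when $x>\hat c$. When $x<\hat c$, subtract $\mu f'$ from (B.2) and integrate from the left edge. Put $t=(x-\hat c)/\delta$, and extend $\Omega$ by zero beyond $1$. Using (B.7) and (16), we find

$$
\phi=\frac{|g|\delta}\pi\,\Omega(|t|)+O\Big(\frac{\ell^2}{|g|}\Big),\qquad
\hat\rho=\frac{|g|}{2\pi^2}\ln(2|t|)+O\Big(\frac\ell{|g|}\Big).
$$

By (B.8) and (A.6),

$$
\mathcal E[\rho]-\mathcal E[\hat\rho]=-\frac{g^2\delta^2}{2\pi^3}\int_0^1\Omega(t)\ln(2t)\,dt+O(\ell^3)=\frac{g^2\ell^2}{4\pi^2}+O(\ell^3). \tag{B.9}
$$

### B.6. The full expansion

Insert (B.5), with $m_0=0$, in the energy formula (21), and make the substitution of Section B.3. This gives

$$
\mathcal E[\rho]-\mathcal E[\hat\rho]=g^2\zeta\,\mathcal M_0(\kappa,s,\zeta),
$$

with $\mathcal M_0$ analytic. By (B.9), the analytic function $\Delta(\kappa,s)=\mathcal M_0(\kappa,s,0)-g^4/4\pi^2$ is $O(\ell)$ on $\{g<0\}$.

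Join any nearby point of $\{g<0\}$ to $(\kappa_*,s_*)$ by a segment. At the first zero of $g$ along this segment, $\ell$ vanishes to infinite order, and so does $\Delta$. Being analytic, $\Delta$ vanishes on the whole segment. Hence, on $\{g<0\}$,

$$
\mathcal M_0=\frac{g^4}{4\pi^2}+\zeta\,\mathcal M(\kappa,s,\zeta)
$$

with $\mathcal M$ analytic. This is (6), and Proposition 8 is proved. ∎
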